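# Sharp rates for portfolio optimization with an efficient terminal wealth distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Langrené, Loeper and Ning steer a portfolio to a prescribed wealth distribution by penalizing the terminal mismatch and solving a dual problem. We determine how fast this can work for efficient targets, those that exhaust the initial capital. We assume a constant Sharpe ratio, no bounds on leverage or wealth, a uniformly convex running cost with bounded Hessian, and a smooth target with at most lognormal tails. Extra capital $\varepsilon$ lowers the transport cost by $\kappa\sqrt\varepsilon+o(\sqrt\varepsilon)$, with $\kappa$ explicit. For the quadratic cost of their experiments, $\kappa$ vanishes only for Gaussian targets. When $\kappa>0$, the exactly constrained problem has no integrable dual maximizer. At penalty intensity $\lambda$, the Kullback–Leibler penalty then leaves a divergence asymptotic to an explicit multiple of $\lambda^{-4/3}$. For square-integrable target densities, the squared $L^2$ penalty leaves a distance $\lambda^{-7/11+o(1)}$, which becomes $\lambda^{-1/5+o(1)}$ if the target is unattainable.

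## 1 Introduction

Since Markowitz (1952), portfolios have mostly been compared through a few statistics of their return. An investor may instead specify the whole law of her final wealth. Dybvig (1988) found the least capital that buys a given law in a complete market. We call a target *efficient* when this price equals the initial capital. These are the natural targets, since an investor who prefers more to less leaves no capital unused.

Guo, Langrené, Loeper and Ning (2020), henceforth GLLN, treat the choice of strategy as a semimartingale transport problem in the sense of Tan and Touzi (2013). They prove a duality theorem and compute the dual potential by a gradient-based method. Their experiments show the terminal law approaching the target as a penalty intensity $\lambda$ grows, but they give no rate.

Related problems are now better understood. For Schrödinger bridges, Garg, Zhang and Zhou (2024) prove convergence under an entropy penalty, and Ma, Tan and Xu (2025) obtain a linear rate for a class of penalties. Kwon (2026) derives rates for the heat equation from spectral source conditions. With controlled volatility, Henry-Labordère et al. (2026) prove dual attainment for the Schrödinger–Bass cost. Chassagneux et al. (2026) prove it for finitely many constraints, in the relative interior of the feasible set. Buet-Golfouse et al. (2026) obtain geometric convergence of a mirror scheme, provided that a dual maximizer exists.

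These results do not cover efficient targets, which lie on the boundary of the feasible set. It is known that degenerate constraints can cause trouble. Dual attainment can fail in martingale transport (Beiglböck, Nutz and Touzi 2017). Square-root expansions of a value function in the absence of Lagrange multipliers are classical (Bonnans and Cominetti 1996; Bonnans and Shapiro 2000). We borrow that idea, but argue directly.

Our contribution is to compute this singularity for the GLLN problem, to classify the targets for which it vanishes, and to deduce sharp rates. A path-dependent perturbation of size $\delta$ can preserve the terminal law and cost only $\delta^2$ in capital, yet save $\kappa\delta$ in transport cost. The table gives the resulting errors for the quadratic cost and parameters used by GLLN. It applies to targets satisfying Assumption 2 below, with a square-integrable density in the last column. Wealth may be unbounded below.

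| Target | $\sqrt{\mathrm{KL}}$ under the K–L penalty | $L^2$ distance under the $L^2$ penalty |
|---|---|---|
| efficient, Gaussian | at most $\lambda^{-1+o(1)}$ | at most $\lambda^{-1+o(1)}$ |
| efficient, not Gaussian | $\sim\sqrt{k_*}\,\lambda^{-2/3}$, $k_*$ explicit | $\lambda^{-7/11+o(1)}$ |
| unattainable | not treated | $\lambda^{-1/5+o(1)}$ |

The benchmark $\mathcal N(6,1)$ of GLLN belongs to the first row, so it is exceptional among efficient targets. Even the lognormal law obtained by buying and holding the stock belongs to the second.

Section 2 sets up the problem. Section 3 proves the square-root law and the classification. Section 4 gives the penalty rates, and Section 5 treats the dual problem and cash input. Technical proofs are in the appendices.

## 2 Problem Formulation

The horizon is $1$, the interest rate is $0$, and the Sharpe ratio is a constant $\nu>0$. We identify measures with their densities. We write $\Phi$ for the standard normal distribution function, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}(\rho,\rho')=\sup_E|\rho(E)-\rho'(E)|$. Constants $K$ and $K_\eta$ may change from line to line. A bound containing $K_\eta$ holds for every small $\eta>0$.

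### 2.1 Exact and penalized targets

Let $\mathcal A(x)$ consist of the processes

$$dX_t=B_t\,dt+\sigma_t\,dW_t,\qquad X_0=x,\qquad A_t:=\sigma_t^2,\qquad B_t\le\nu\sqrt{A_t},$$

on any filtered space with a Brownian motion $W$, such that $\mathbb E\int_0^1(B_t^2+A_t^2)\,dt<\infty$. After changing $W$ we may take $\sigma\ge0$. Then $c_t=\nu\sigma_t-B_t\ge0$ is the rate of cash saving. Denote the law of $X_1$ by $\rho_X$, and put $J(X)=\mathbb E\int_0^1f(B_t,A_t)\,dt$ for a convex cost $f$.

**Problem 1.** Given a target $\bar\rho$, an initial capital $x_0$ and an intensity $\lambda>0$, find

$$V(x_0)=\inf\{J(X):X\in\mathcal A(x_0),\ \rho_X=\bar\rho\},\qquad V_\lambda=\inf_{X\in\mathcal A(x_0)}\{J(X)+\lambda P(\rho_X)\},$$

where $P(\rho)=\mathrm{KL}(\rho\,|\,\bar\rho)$ or $P(\rho)=\frac12\|\rho-\bar\rho\|_2^2$.

This is the probabilistic form of Problem 1 of GLLN. Conditioning $(B_t,A_t)$ on $X_t$ gives a solution of their Fokker–Planck equation. By convexity, it satisfies the drift constraint and costs no more. Conversely, every narrowly continuous solution with integrable coefficients is the marginal flow of a solution of the martingale problem (Trevisan 2016, Theorem 2.5). As in their Problem 1, leverage and wealth are not bounded. We do not require the intermediate marginals to have densities.

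### 2.2 Assumptions

The following hold unless stated otherwise.

**Assumption 1.** The cost $f\ge0$ is $C^2$ on $\mathbb R\times[0,\infty)$, and $2\gamma I\le D^2f\le\gamma^{-1}I$ for some $\gamma>0$.

**Assumption 2.** The target is the law of $g(W_1)$, where $g\in C^2(\mathbb R)$ and $0<g'(w)\le Ke^{K|w|}$.

Normal, lognormal, Weibull and uniform laws satisfy Assumption 2, as do finite normal mixtures. The main experiments of GLLN use

$$\nu=1,\qquad f(B,A)=(A-0.2)^2+(B-0.2)^2.\tag{1}$$

### 2.3 Efficient targets

Put $\xi_t=e^{-\nu W_t-\nu^2t/2}$ and $\xi(w)=e^{-\nu w-\nu^2/2}$. Then $Y_t=W_t+\nu t$ is a Brownian motion under $\mathbb Q=\xi_1\mathbb P$. Define

$$x_*=\mathbb E[\xi_1g(W_1)],\qquad s(t,y)=\int g'(y-\nu+\sqrt{1-t}\,z)\,d\Phi(z),\qquad \sigma_t^*=s(t,Y_t).$$

The portfolio $X_t^*=x_*+\int_0^t\sigma^*dY$ ends at $g(W_1)$. Set $V_*=J(X^*)$. Since $0<s(t,y)\le Ke^{K|y|}$, the variable $\Xi=1+\sup_t(\sigma_t^*)^2$ has all moments.

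We use the utility for which $X^*$ is optimal, as in Bernard, Chen and Vanduffel (2015). Define $U$ on $g(\mathbb R)$ by $U(g(0))=0$ and $U'(g(w))=\xi(w)$. Set

$$q(w)=-\tfrac12U''(g(w))=\frac{\nu\xi(w)}{2g'(w)},\qquad u=U\circ g,\qquad v=\operatorname{Var}u(W_1)\in(0,\infty).$$

**Proposition 1** (Dybvig). *Every random variable $\tilde X$ with law $\bar\rho$ satisfies $\mathbb E[\xi_1\tilde X]\ge x_*$. Moreover, $V(x)=\infty$ for $x<x_*$, and $V(x_*)=V_*$.*

*Proof.* By strict concavity, $\xi_1(\tilde X-X_1^*)\ge U(\tilde X)-U(X_1^*)$, with equality only where $\tilde X=X_1^*$. The right side has mean zero.

If $X\in\mathcal A(x)$ reaches $\bar\rho$ with $\sigma\ge0$, then $x=\mathbb E[\xi_1(X_1+\int_0^1c\,dt)]\ge x_*$. Equality forces $c=0$ and $X_1=X_1^*$, hence $\sigma=\sigma^*$. ∎

We call the target *efficient* if $x_0=x_*$, and *unattainable* if $x_0<x_*$.

## 3 The Square-Root Law

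Let $\ell(z)=f(\nu z,z^2)$ be the cost of running volatility $z$ without saving cash. Define

$$M=\int_0^1\xi_t^{-1}\ell'(\sigma_t^*)\,dY_t,\qquad \Gamma=\xi_1M,\qquad \kappa=\Big(\mathbb E\,\frac{\operatorname{Var}(\Gamma\mid W_1)}{q(W_1)}\Big)^{1/2}.\tag{2}$$

Both $\Gamma$ and $1/q(W_1)$ have all moments, so $\kappa<\infty$. For a constant $z$ and a progressive $h$ with $\mathbb E\int h^4dt<\infty$, the Itô isometry under $\mathbb Q$ gives

$$\mathbb E\Big[\Gamma\Big(z+\int_0^1h\,dY\Big)\Big]=\mathbb E\int_0^1\ell'(\sigma_t^*)h_t\,dt.\tag{3}$$

Thus $\Gamma$ is the gradient of the cost with respect to the terminal payoff.

### 3.1 Construction of cheaper portfolios

Let $Z$ be a Lipschitz function of finitely many values of $W$. By the Clark–Ocone formula, $Z=\mathbb E[\xi_1Z]+\int_0^1h\,dY$, where $h_t$ is the $\mathbb Q$-conditional expectation of the Malliavin derivative of $Z$. For a fixed time grid, $|h|\le K\operatorname{Lip}(Z)$.

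Given a constant $c\ge0$, take $\sigma=\sigma^*+h$ and $B=\nu\sigma-c$. Whatever the sign of $\sigma$, this defines

$$X\in\mathcal A\big(x_*+\mathbb E[\xi_1Z]+c\big)\quad\text{with}\quad X_1=X_1^*+Z.\tag{4}$$

Taylor's formula, the upper bound on $D^2f$ and (3) give

$$J(X)\le V_*+\mathbb E[\Gamma Z]+K(|c|+c^2)+K\,\mathbb E\int_0^1(\Xi h_t^2+h_t^4)\,dt.\tag{5}$$

**Lemma 1.** *Let $0<\kappa'<\kappa$, and let $a\in C_c^\infty(\mathbb R)$ satisfy $\mathbb Ea(W_1)=0$. There are a grid $0<t_1<\dots<t_n=1$ and, for small $\delta>0$, functions $Z^\delta$ of $(W_{t_i})$ with Lipschitz constant $O(\delta)$, such that:*

1. *$X_1^*+Z^\delta$ has law $(1+\delta^2a\circ g^{-1})\bar\rho$;*
2. *$\mathbb E[\xi_1Z^\delta]=\delta^2\big(1+\mathbb E[(ua)(W_1)]+o(1)\big)$;*
3. *$\mathbb E[\Gamma Z^\delta]\le-\kappa'\delta$.*

*Proof.* See Appendix A.1. ∎

With $Z=Z^\delta$ and $c=O(\delta^2)$, inequality (5) becomes

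$$J(X)\le V_*-\kappa'\delta+O(\delta^2).\tag{6}$$

### 3.2 Bounds for arbitrary portfolios

Let $0\le\varepsilon\le1$. Consider any $X\in\mathcal A(x_*+\varepsilon)$ with $\sigma\ge0$ and with *gain* $G=V_*-J(X)\ge0$. Construct $X^*$ from the same Brownian motion, and put

$$h=\sigma-\sigma^*,\qquad Z=\varepsilon+\int_0^1h\,dY,\qquad C=\int_0^1c\,dt,\qquad \bar C=C\wedge1.$$

Then $X_1=X_1^*+Z-C$. We measure the deviation from $X^*$ by

$$S=\varepsilon^4+\mathbb E\int_0^1(c_t^2+h_t^4)\,dt,\qquad \theta=\varepsilon+\mathbb E[(Z^2\wedge1)+\bar C].$$

The constants below do not depend on $X$ or $\varepsilon$.

**Lemma 2.** *We have $G+\frac\gamma4S\le-\mathbb E[\Gamma Z;|Z|\le1]+K_\eta\theta^{1-\eta}$. In particular, $G+S\le K\sqrt\theta$.*

*Proof.* See Appendix A.2. ∎

To bound $\theta$ we truncate the utility. For small $r>0$ and $R\ge1$, put $L=4\sqrt{\log(1/r)}$. Then $\mathbb P(|W_1|>L)\le2r^8$ and $e^{KL}\le K_\eta r^{-\eta}$.

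Let $\Psi$ be the continuous function that equals $U$ on $[g(-L-1),g(L+1)]$, has slope $\xi(-L-1)$ on the interval of length $R+1$ immediately to the left, and has slope zero elsewhere. It is nondecreasing, and $\|\Psi\|_\infty\le K_\eta Rr^{-\eta}$. Define

$$D(w,z)=\xi(w)z-\Psi(g(w)+z)+\Psi(g(w)),\qquad \pi=\varepsilon+\int\Psi\,d(\bar\rho-\rho_X),$$

and let $\mathcal G=\{|W_1|\le L,\ Z\ge-R\}$.

**Lemma 3.** *With constants independent of $r$ and $R$,*

$$D(w,z)\ge K^{-1}e^{-K|w|}(z^2\wedge1)\quad\text{for }|w|\le L,\ z\ge-R-1,\tag{7}$$

$$\mathbb E[\xi_1\bar C+D(W_1,Z-\bar C);\mathcal G]\le\pi+Kr^2+K_\eta r^{-\eta}SR^{-3},\tag{8}$$

$$\theta\le K_\eta r^{-\eta}\big(\varepsilon+\pi^++r^2+SR^{-3}\big).\tag{9}$$

*Proof.* See Appendix A.3. ∎

The terminal constraint also makes $Z$ almost orthogonal to functions of $W_1$. For $\chi\in C_c^1(\mathbb R)$, let $\psi\in C_b^2(\mathbb R)$ satisfy $\psi(g(0))=0$, $\psi'\circ g=\chi$, and $\psi'=0$ outside $g(\mathbb R)$. Taylor's formula gives

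$$\big|\psi(X_1)-\psi(X_1^*)-\chi(W_1)Z\mathbf 1_{|Z|\le1}\big|\le2\|\psi\|_{C^2}\big((Z^2\wedge1)+\bar C\big).$$

Therefore

$$\big|\mathbb E[\chi(W_1)Z;|Z|\le1]\big|\le2\|\psi\|_{C^2}\big(\theta+\mathrm{TV}(\rho_X,\bar\rho)\big).\tag{10}$$

**Proposition 2.** *Consider portfolios as above, indexed by $r\downarrow0$, and take $R=r^{-1/2}$. Suppose that $\varepsilon\le r$, $\pi\le(1+o(1))r$ and $\mathrm{TV}(\rho_X,\bar\rho)=O(r)$. Then $G\le(\kappa+o(1))\sqrt r$.*

*Proof.* Put $Z'=Z-\bar C$. Since $S$ is bounded, Lemma 3 gives

$$\theta\le K_\eta r^{1-\eta},\qquad \mathbb E[D(W_1,Z');\mathcal G]\le(1+o(1))r.$$

Fix $\chi\in C_c^1(\mathbb R)$ and let $\Gamma_\chi=\Gamma-\chi(W_1)$. By Lemma 2 and (10),

$$G\le-\mathbb E[\Gamma_\chi Z;|Z|\le1]+o(\sqrt r).$$

Let $\mathcal H=\{|W_1|\le L,\ |Z'|\le r^{1/4}\}\subset\mathcal G$ and $T=|Z\mathbf 1_{|Z|\le1}-Z'\mathbf 1_{\mathcal H}|\le2$. On $\{|W_1|\le L\}$ we have

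$$T\le3r^{-1/4}\big((Z^2\wedge1)+\bar C\big).$$

On $\mathcal H$ this is immediate, and off $\mathcal H$ it follows from $|Z|\le r^{-1/4}Z'^2+\bar C$. Hence $\mathbb ET\le K_\eta r^{3/4-\eta}$, and Hölder's inequality gives $\mathbb E[|\Gamma_\chi|T]=o(\sqrt r)$.

Set $q_r(w)=\inf_{0<|z|\le r^{1/4}}D(w,z)/z^2$. By Cauchy–Schwarz,

$$\big|\mathbb E[\Gamma_\chi Z';\mathcal H]\big|^2\le\mathbb E\big[\Gamma_\chi^2/q_r(W_1);|W_1|\le L\big]\;\mathbb E[D(W_1,Z');\mathcal G].$$

Now $q_r\to q$ pointwise, and (7) permits dominated convergence. Thus

$$\limsup G/\sqrt r\le\mathbb E[\Gamma_\chi^2/q(W_1)]^{1/2}.$$

The infimum of the right side over $\chi$ is $\kappa$. ∎

### 3.3 Expansion of the value

The construction and the bound match.

**Theorem 1** (Square-root law). *Under Assumptions 1 and 2,*

$$V(x_*+\varepsilon)=V_*-\kappa\sqrt\varepsilon+o(\sqrt\varepsilon)\qquad\text{as }\varepsilon\downarrow0.$$

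*Proof.* The lower bound is Proposition 2 with $r=\pi=\varepsilon$.

For the upper bound when $\kappa=0$, use (4) and (5) with $Z=0$ and $c=\varepsilon$. When $\kappa>0$, apply Lemma 1 with $a=0$ and $\delta^2=(1-\eta)\varepsilon$. For small $\varepsilon$, the number $c=\varepsilon-\mathbb E[\xi_1Z^\delta]$ is nonnegative and $O(\delta^2)$. The portfolio (4) starts at $x_*+\varepsilon$, reaches $\bar\rho$ and satisfies (6). Let $\eta\downarrow0$ and $\kappa'\uparrow\kappa$. ∎

We next determine when the singular term is absent.

**Theorem 2** (Rigidity). *Suppose in addition that $\ell$ is $C^3$ on $(0,\infty)$ and is not affine on any interval. Then $\kappa=0$ if and only if one of the following holds:*

1. *$\bar\rho$ is Gaussian.*
2. *For some $z_0\ge0$, the function $\ell''$ is a positive multiple of $(z-z_0)^2$ on $(z_0,\infty)$, and $g(w)=\alpha_0+z_0w-\alpha_1e^{-\nu w}$ with $\alpha_0\in\mathbb R$ and $\alpha_1>0$.*

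*Proof.* By (2), $\kappa=0$ exactly when $M$ is a function of $Y_1$. We have $M=\int_0^1n(t,Y_t)\,dY_t$, where

$$n(t,y)=e^{\nu y-\nu^2t/2}\ell'(s(t,y)).$$

If $M=\Lambda(Y_1)$, uniqueness of the martingale representation gives $n(t,y)=\partial_y\mathbb E^{\mathbb Q}[\Lambda(Y_1)\mid Y_t=y]$. So $n_t+\frac12n_{yy}=0$ on $(0,1)\times\mathbb R$. Conversely, $n$ is continuous up to $t=1$ and grows at most exponentially. Hence this equation implies $M=\Lambda(Y_1)$ with $\Lambda'=n(1,\cdot)$.

Since $s_t+\frac12s_{yy}=0$, the equation for $n$ reads

$$s_y\big(2\nu\ell''(s)+\ell'''(s)s_y\big)=0.\tag{11}$$

In case 1 we have $s_y=0$. In case 2 we have $s>z_0$ and $s_y=-\nu(s-z_0)$. Both satisfy (11).

Now assume (11) and suppose that $\bar\rho$ is not Gaussian, so that $s_y\not\equiv0$. As $\ell$ is nowhere affine, there is an open disc on which $s_y\ne0$ and $\ell''(s)\ne0$. On this disc $s_y=\zeta(s)$, where $\zeta=-2\nu\ell''/\ell'''$. The function $\zeta$ is smooth on the relevant interval, because $s(t,\cdot)$ is a local diffeomorphism.

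Both $s$ and $\zeta(s)=s_y$ solve the backward heat equation. Therefore $\zeta''(s)s_y^2=0$, and $s_y=k_1s+k_0$ on the disc for some constants $k_0,k_1$. The Gaussian convolution $s$ is real analytic, so this identity holds on all of $(0,1)\times\mathbb R$. Positivity of $s$ excludes $k_1=0$ and gives

$$s(t,y)=z_0+\beta e^{k_1y-k_1^2t/2},\qquad z_0\ge0,\quad\beta>0.$$

Equation (11) becomes $k_1(z-z_0)\ell'''(z)=-2\nu\ell''(z)$ for all $z>z_0$. So $\ell''$ is a multiple of $(z-z_0)^{-2\nu/k_1}$. Since $\ell(z)\asymp z^4$ at infinity, the multiple is positive and $k_1=-\nu$. Finally, $g'(w)=s(1,w+\nu)$ gives case 2. ∎

**Corollary 1.** *Let $f=(A-a_0)^2+(B-b_0)^2$. If $\nu^2\ne2a_0$, as in (1), then $\kappa=0$ exactly for Gaussian targets. If $\nu^2=2a_0$, the only further targets with $\kappa=0$ are the laws of $\alpha_0-\alpha_1\xi_1$ with $\alpha_1>0$.*

*Proof.* Here $\ell''(z)=12z^2+2(\nu^2-2a_0)$. ∎

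The payoffs $\alpha_0-\alpha_1\xi_1$ are those of continuous-time mean–variance efficient portfolios (Zhou and Li 2000). For the target $\mathcal N(6,1)$ with $\nu=1$, we have $x_*=5$, which is the initial wealth chosen by GLLN.

## 4 Convergence in the Intensity Parameter

Let $X^\lambda$ be any portfolio whose penalized cost is within $1/\lambda$ of $V_\lambda$, and let $\rho^\lambda$ be its terminal law.

### 4.1 Efficient target

Take $x_0=x_*$. The largest gains available within a given tolerance are

$$\omega_{\mathrm{KL}}(k)=\sup_{\mathrm{KL}(\rho_X|\bar\rho)\le k}\big(V_*-J(X)\big),\qquad \omega_2(d)=\sup_{\|\rho_X-\bar\rho\|_2\le d}\big(V_*-J(X)\big),$$

where $X$ ranges over $\mathcal A(x_*)$. Since $J\ge0$ and $V_\lambda\le V_*$, we have $P(\rho^\lambda)\to0$.

**Theorem 3** (K–L penalty). *Let Assumptions 1 and 2 hold, with $x_0=x_*$ and $\kappa>0$. Then $\omega_{\mathrm{KL}}(k)\sim\kappa(2vk)^{1/4}$ as $k\downarrow0$. With $k_*=(\kappa/4)^{4/3}(2v)^{1/3}$,*

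$$\mathrm{KL}(\rho^\lambda|\bar\rho)\sim k_*\lambda^{-4/3},\qquad V_*-V_\lambda\sim3k_*\lambda^{-1/3}\qquad\text{as }\lambda\to\infty.$$

*Proof. Upper bound.* Suppose that $\mathrm{KL}(\rho_X|\bar\rho)\le k$. Take $r=\sqrt{2vk}$, $R=r^{-1/2}$ and $\tau=r/v$. Then $\tau\|\Psi\|_\infty\to0$. Also $\Psi\circ g\to u$ pointwise and $|\Psi\circ g|\le|u|$, so $\operatorname{Var}_{\bar\rho}\Psi\to v$. The entropy inequality yields

$$\pi\le\frac k\tau+\frac1\tau\log\int e^{-\tau(\Psi-\int\Psi d\bar\rho)}\,d\bar\rho=\frac k\tau+\frac{\tau v}2(1+o(1))=(1+o(1))r.$$

Pinsker's inequality gives $\mathrm{TV}(\rho_X,\bar\rho)=O(r)$, so Proposition 2 applies.

*Lower bound.* Approximate $-(1+\eta)(u-\mathbb Eu(W_1))/v$ in $L^2(d\Phi)$ by a centred $a\in C_c^\infty$, closely enough that

$$\mathbb E[(ua)(W_1)]<-1,\qquad \mathbb E[a(W_1)^2]<(1+2\eta)^2/v.$$

In Lemma 1, the number $c=-\mathbb E[\xi_1Z^\delta]$ is then positive and $O(\delta^2)$. The portfolio (4) starts at $x_*$ and satisfies (6). Its divergence is $\frac12\delta^4\mathbb E[a(W_1)^2](1+o(1))$. For small $k$, this is at most $k$ when $\delta^4=2vk/(1+2\eta)^2$. Let $\eta\downarrow0$ and $\kappa'\uparrow\kappa$.

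*Rates.* We have $V_*-V_\lambda=\sup_k(\omega_{\mathrm{KL}}(k)-\lambda k)$, and only $k\le V_*/\lambda$ matters. Substitute $k=y\lambda^{-4/3}$. The function $\kappa(2vy)^{1/4}-y$ tends to $-\infty$ as $y\to\infty$ and has its unique maximum $3k_*$ at $y=k_*$. This gives the value. It also forces $\lambda^{4/3}\mathrm{KL}(\rho^\lambda|\bar\rho)\to k_*$, because $1/\lambda=o(\lambda^{-1/3})$. ∎

The $L^2$ penalty hardly notices a rare, very large loss. The investor can therefore raise capital by selling a far out-of-the-money option.

Fix $t_1\in(0,1]$. The variable $N=(2W_{t_1/2}-W_{t_1})/\sqrt{t_1}$ is standard normal and independent of $(W_t)_{t\ge t_1}$. For small $m>0$ and $R\ge1$, define $y_m$ by $\mathbb P(N>y_m)=m$, and put

$$Z^{m,R}=-R(N-y_m)^+,\qquad \mu(m)=\mathbb E(N-y_m)^+=m^{1+o(1)}.$$

**Lemma 4.** *We have $\mathbb E[\xi_1Z^{m,R}]=-R\mu(m)$, and the hedge $h$ of $Z^{m,R}$ satisfies*

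$$|\mathbb E[\Gamma Z^{m,R}]|+\mathbb E\int_0^1(\Xi h_t^2+h_t^4)\,dt\le K_\eta R^4m^{1-\eta}.$$

*If $\tilde X$ has law $\bar\rho\in L^2$ and is a function of $(W_t)_{t\ge t_1}$, the law of $\tilde X+Z^{m,R}$ is within $2m\|\bar\rho\|_2$ of $\bar\rho$ in $L^2$.*

*Proof.* The price follows from independence. By Clark–Ocone and conditional Cauchy–Schwarz,

$$h_t^2\le KR^2\,\mathbb Q(N>y_m\mid\mathcal F_t)^2\le KR^2\,\mathbb P(N>y_m\mid\mathcal F_t).$$

For each $p\ge1$, both $\mathbb P(N>y_m\mid\mathcal F_t)$ and $(N-y_m)^+$ have $p$-th moment $O(m)$. Hölder's inequality with $p$ close to $1$ gives the bound. The terminal law is $(1-m)\bar\rho+m\,\bar\rho*\rho'$ for a probability measure $\rho'$, and $\|\bar\rho*\rho'\|_2\le\|\bar\rho\|_2$. ∎

Since $\bar\rho$ has all moments, $\|\rho-\bar\rho\|_2\le d\le1$ implies

$$\mathrm{TV}(\rho,\bar\rho)=\int(\bar\rho-\rho)^+dx\le d\sqrt{2d^{-\eta}}+\bar\rho(|x|>d^{-\eta})\le K_\eta d^{1-\eta}.\tag{12}$$

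**Theorem 4** ($L^2$ penalty). *Let Assumptions 1 and 2 hold, with $x_0=x_*$, $\kappa>0$ and $\bar\rho\in L^2$. Then $\omega_2(d)=d^{3/7+o(1)}$ as $d\downarrow0$, and*

$$\|\rho^\lambda-\bar\rho\|_2=\lambda^{-7/11+o(1)},\qquad V_*-V_\lambda=\lambda^{-3/11+o(1)}.$$

*Proof. Upper bound.* Suppose that $\mathrm{TV}(\rho_X,\bar\rho)\le m$ and $G\ge0$. Take $r=m$ and $R=m^{-1/7}$. Then $\pi\le2m\|\Psi\|_\infty\le K_\eta m^{6/7-\eta}$. Lemma 2 and (9) give

$$(G+S)^2\le K_\eta m^{-\eta}\big(m^{6/7}+Sm^{3/7}\big).$$

Hence $G\le K_\eta m^{3/7-\eta}$. Now apply (12).

*Lower bound.* Fix $0<\alpha<1/7$, and set $R=m^{-\alpha}$ and $\delta^2=R\mu(m)/2$. Take $Z^\delta$ from Lemma 1 with $a=0$, and build $Z^{m,R}$ from its first grid point $t_1$. Let $Z=Z^\delta+Z^{m,R}$.

Then $c=-\mathbb E[\xi_1Z]\sim\delta^2$ is positive. The portfolio (4) starts at $x_*$ and has $L^2$ error at most $2m\|\bar\rho\|_2$. By (5) and Lemma 4, its gain is at least

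$$\kappa'\delta-K\delta^2-K_\eta m^{1-4\alpha-\eta}=m^{(1-\alpha)/2+o(1)}.$$

The equality holds for small $\eta$, because $(1-\alpha)/2<1-4\alpha$. Let $\alpha\uparrow1/7$.

*Rates.* We obtain $V_*-V_\lambda=\sup_d(\omega_2(d)-\lambda d^2/2)=\lambda^{-3/11+o(1)}$. So the distance $d_\lambda=\|\rho^\lambda-\bar\rho\|_2$ satisfies

$$d_\lambda^{3/7+o(1)}\ge\lambda d_\lambda^2/2+\lambda^{-3/11+o(1)}.$$

The first term on the right gives $d_\lambda\le\lambda^{-7/11+o(1)}$, and the second gives the reverse bound. ∎

The exceptional targets converge faster.

**Proposition 3.** *Under the hypotheses of Theorem 2, let $x_0=x_*$ and $\kappa=0$. For either penalty, $P(\rho^\lambda)\le\lambda^{-2+o(1)}$.*

*Proof.* By Theorem 2 and its proof, $\Gamma=\chi_0(W_1)$ with $|\chi_0|+|\chi_0'|+1/g'\le Ke^{K|w|}$. Suppose that $\mathrm{TV}(\rho_X,\bar\rho)\le m$ and $G\ge0$. Take $r=m$ and $R=m^{-\alpha}$ with $\alpha>0$ small.

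Cut $\chi_0$ off between $|w|=L$ and $|w|=L+1$ to obtain $\chi$. Then $\|\psi\|_{C^2}\le K_\eta m^{-\eta}$ and $\mathbb E|\Gamma-\chi(W_1)|\le Km^2$. Lemma 2, (10) and (9) give

$$G+S\le K_\eta m^{-\eta}(\theta+m)\le K_\eta m^{-2\eta}\big(m^{1-\alpha}+Sm^{3\alpha}\big).$$

For $2\eta<3\alpha$ and small $m$, the last term is absorbed on the left. Thus $G\le m^{1-o(1)}$. By Pinsker's inequality or (12),

$$\lambda P(\rho^\lambda)\le P(\rho^\lambda)^{1/2-o(1)}+1/\lambda,$$

and the claim follows. ∎

### 4.2 Unattainable target

The $L^2$ distance tends to zero even when the target cannot be reached. Its decay alone is therefore no evidence of attainability.

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $x_0<x_*$ and $\bar\rho\in L^2$. For the $L^2$ penalty,*

$$\|\rho^\lambda-\bar\rho\|_2=\lambda^{-1/5+o(1)},\qquad V_\lambda=\lambda^{3/5+o(1)}.$$

*Proof.* Use (4) with $c=0$ and $Z=Z^{m,R}$, where $t_1=1$ and $R\mu(m)=x_*-x_0$. By (5) and Lemma 4, the cost is at most $m^{-3+o(1)}$ and the error is $O(m)$. Taking $m=\lambda^{-1/5}$ bounds $V_\lambda$, and hence the distance, from above.

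Conversely, let $X\in\mathcal A(x_0)$ have $\sigma\ge0$ and $\mathrm{TV}(\rho_X,\bar\rho)\le m$. On an extension of the space, choose $\tilde X$ with law $\bar\rho$ and $\mathbb P(\tilde X\ne X_1)\le m$. The variable $\hat X=x_0+\int_0^1\sigma\,dY$ satisfies $\hat X\ge X_1$ and $\mathbb E\hat X^4\le K(1+J(X))$. By Proposition 1 and Hölder's inequality,

$$x_*-x_0\le\mathbb E\big[\xi_1|\tilde X-\hat X|;\tilde X\ne X_1\big]\le K_\eta(1+J(X))^{1/4}m^{3/4-\eta}.$$

By (12), an $L^2$ error at most $d$ therefore costs at least $d^{-3+o(1)}$. Combined with the two upper bounds, this gives both lower bounds. ∎

## 5 Consequences for the Dual Problem and Cash Input

Throughout this section $x_0=x_*$, and the terminal constraint is exact.

### 5.1 Dual problem and optimization algorithm

For a Borel potential $\phi\in L^1(\bar\rho)$, the dual objective is

$$\mathcal D(\phi)=\int\phi\,d\bar\rho-\sup_X\{\mathbb E\phi(X_1)-J(X)\}.$$

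The supremum is over $X\in\mathcal A(x_*)$ with $\phi(X_1)$ integrable. It is the control value that GLLN compute from the Hamilton–Jacobi–Bellman equation. Their Corollary 2 identifies the supremum of the dual objective with $V_*$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, with $\kappa>0$.*

1. *No integrable potential attains $V_*$. More precisely,*
$$V_*-\mathcal D(\phi)\ge\frac{1}{K(1+\|\phi\|_{L^1(\bar\rho)})}.$$
2. *Let $\bar\rho,\phi\in L^2(\mathbb R)$. Suppose that the supremum in $\mathcal D(\phi)$ is attained by a portfolio whose terminal law $\rho^\phi$ satisfies $\|\rho^\phi-\bar\rho\|_2\le d$. Then $\|\phi\|_2\ge d^{-4/7+o(1)}$ as $d\downarrow0$, uniformly in $\phi$.*
3. *Let $\bar\rho\in L^2$, and suppose that the iteration $\phi_{j+1}=\phi_j-H_j(\rho^{\phi_j}-\bar\rho)$ is well defined in $L^2(\mathbb R)$, with uniformly bounded linear operators $H_j$. Then $\|\rho^{\phi_j}-\bar\rho\|_2$ is not $O(j^{-\alpha})$ for any $\alpha>7/11$.*

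*Proof.* For part 1, fix $a$ as in the lower bound of Theorem 3 and test with the resulting portfolios. For all $\delta$ below a threshold independent of $\phi$,

$$V_*-\mathcal D(\phi)\ge\kappa'\delta/2-\delta^2\|a\|_\infty\|\phi\|_{L^1(\bar\rho)}.$$

Take $\delta$ to be a small multiple of $(1+\|\phi\|_{L^1(\bar\rho)})^{-1}$.

For part 2, compare the optimal portfolio with any portfolio of error at most $d'$. This gives $\omega_2(d')-\omega_2(d)\le(d+d')\|\phi\|_2$. Take $d'=d^{1-\eta}$, apply Theorem 4, and let $\eta\downarrow0$.

For part 3, we may assume $\alpha<1$. Residuals of order $j^{-\alpha}$ give $\|\phi_j\|_2=O(j^{1-\alpha})$, while part 2 gives $\|\phi_j\|_2\ge j^{4\alpha/7+o(1)}$. Hence $\alpha\le7/11$. ∎

Part 3 concerns the continuous problem. It does not cover a fixed finite grid, or quasi-Newton updates whose norms diverge. Parts 1 and 2 hold however the potential is computed.

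### 5.2 Cash input

GLLN also drop the drift constraint and charge a price $p$ for injected cash, through the cost

$$f_0(B,A)+p\big((B^+)^2-\nu^2A\big)^+,\qquad f_0=w_1A^2+w_2(B^-)^2,\qquad w_1,w_2>0.$$

For $\mathcal N(6,1)$ they observe that a moderate price stops the injections. This too is exceptional.

**Corollary 3.** *Let the target be efficient and satisfy Assumption 2. Suppose that it is neither Gaussian nor the law of some $\alpha_0-\alpha_1\xi_1$ with $\alpha_1>0$. For every finite $p$, some portfolio with cash input reaches it at a strictly lower cost than every portfolio without cash input.*

*Proof.* The cost $f_0$ does not satisfy Assumption 1. However, Proposition 1, inequality (5), Lemma 1 and Theorem 2 use that assumption only through two facts: $Df$ is Lipschitz, and $\ell(z)\asymp z^4$. Both hold for $f_0$, with $\ell(z)=w_1z^4$ on $(0,\infty)$. So $\kappa>0$, and the least cost without cash input is $V_*$.

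Use Lemma 1 with $a=0$, and take the negative rate $c=-\mathbb E[\xi_1Z^\delta]$ in the construction of Section 3.1. The portfolio starts at $x_*$ and reaches $\bar\rho$. Inequality (5) does not depend on the sign of $c$, and $(B^+)^2-\nu^2A\le2\nu|\sigma c|+c^2$. The total cost is thus at most $V_*-\kappa'\delta+K(1+p)\delta^2$, which is below $V_*$ for small $\delta$. ∎

## 6 Conclusion

Under our assumptions, the behaviour of the transport method at an efficient target is governed by the constant $\kappa$. For the cost (1), it is positive for every non-Gaussian target. The dual supremum is then not attained, and the penalty exponents $2/3$ and $7/11$ cannot be improved. We have not treated targets with $x_0>x_*$, stochastic Sharpe ratios, or bounds on leverage or wealth. In particular, the constructions behind the exponents $7/11$ and $1/5$ use unbounded losses.

## A Appendices

### A.1 Proof of Lemma 1

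Put $H_0=-(\Gamma-\mathbb E[\Gamma\mid W_1])/(\kappa q(W_1))$. Then

$$\mathbb E[H_0\mid W_1]=0,\qquad \mathbb E[q(W_1)H_0^2]=1,\qquad \mathbb E[\Gamma H_0]=-\kappa.$$

The bridge $(W_t-tW_1)_t$ is independent of $W_1$. So $H_0$ is a limit in $L^2(q(W_1)\mathbb P)$ of finite sums

$$H=g'(W_1)\sum_j\chi_j(W_1)\beta_j.$$

Here $\chi_j\in C_c^\infty$, and each $\beta_j$ is a centred, bounded, smooth function of finitely many bridge values, with bounded gradient. The map $H\mapsto\mathbb E[\Gamma H]$ is continuous on this space. After rescaling, we can therefore fix such an $H$ with

$$\mathbb E[q(W_1)H^2]=1,\qquad \mathbb E[\Gamma H]<-\kappa'.$$

This fixes the grid.

Let $I$ be a compact interval containing the supports of $a$ and of all $\chi_j$. For small $\delta$ and every value of $\beta$, the map $T_\beta(w)=w+\delta\sum_j\chi_j(w)\beta_j$ is an increasing diffeomorphism, equal to the identity outside $I$. Uniformly in $\beta$,

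$$\Phi\circ T_\beta^{-1}=\Phi-\delta\,\Phi'\sum_j\chi_j\beta_j+O(\delta^2)\quad\text{in }C^1(I).$$

The $\beta_j$ are centred and independent of $W_1$. Hence the distribution function $F_\delta$ of $T_\beta(W_1)$ is $\Phi+O(\delta^2)$ in $C^1(I)$, and equals $\Phi$ outside $I$. The same is true of the distribution function $\tilde F_\delta$ with density $(1+\delta^2a)\Phi'$. It follows that $\tilde F_\delta^{-1}\circ F_\delta$ is the identity outside $I$ and differs from it by $O(\delta^2)$ in $C^1(I)$.

Define

$$Z^\delta=g\big(\tilde F_\delta^{-1}\circ F_\delta(T_\beta(W_1))\big)-g(W_1).$$

Property 1 holds by construction. The variable $Z^\delta$ vanishes when $W_1\notin I$. Since $g\in C^2$, its gradient is $O(\delta)$, and $Z^\delta=\delta H+O(\delta^2)$ uniformly. This gives property 3.

Finally, with a uniform remainder,

$$U(X_1^*+Z^\delta)-U(X_1^*)=\xi_1Z^\delta-\delta^2q(W_1)H^2+o(\delta^2).$$

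By property 1, the left side has mean $\delta^2\mathbb E[(ua)(W_1)]$. This gives property 2. ∎

### A.2 Proof of Lemma 2

Coercivity of $f$ and $J(X)\le V_*$ give $S\le K$. The Burkholder–Davis–Gundy and Jensen inequalities give $\mathbb EZ^4+\mathbb EC^2\le KS$. The events $\{|Z|>1\}$ and $\{C>1\}$ have probability at most $\theta$. By Cauchy–Schwarz,

$$\mathbb EZ^2+\mathbb EC\le\theta+K\sqrt{\theta S}.\tag{13}$$

Since $\sigma,\sigma^*\ge0$, we have $|\sigma^2-(\sigma^*)^2|\ge h^2$. Also $(\nu h-c)^2\ge c^2/2-\nu^2h^2$, and $|Df(\nu\sigma^*,(\sigma^*)^2)|\le K\Xi$. Uniform convexity therefore gives

$$f(B,A)-\ell(\sigma^*)\ge\ell'(\sigma^*)h-K\Xi(c+h^2)+\tfrac\gamma2(c^2+h^4).$$

Integrate, apply (3), and use $|Z|\le Z^2$ on $\{|Z|>1\}$:

$$G+\tfrac\gamma2S\le-\mathbb E[\Gamma Z;|Z|\le1]+K\,\mathbb E\Big[|\Gamma|Z^2+\Xi C+\Xi\int_0^1h^2dt\Big]+K\varepsilon^4.\tag{14}$$

Write $x\preceq y$ if $x\le K_\eta y^{1-\eta}$ for every small $\eta>0$. If $\Xi'\ge0$ has all moments and $T\ge0$ satisfies $\mathbb ET^{4/3}\le K$, then Hölder's inequality and interpolation give $\mathbb E[\Xi'T]\preceq\mathbb ET$. Thus $\mathbb E[|\Gamma|Z^2]\preceq\mathbb EZ^2$ and $\mathbb E[\Xi C]\preceq\mathbb EC$. Using also the Itô isometry under $\mathbb Q$,

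$$\mathbb E\Big[\Xi\int_0^1h^2dt\Big]\preceq\mathbb E\Big[\xi_1\int_0^1h^2dt\Big]\le\mathbb E[\xi_1Z^2]\preceq\mathbb EZ^2.$$

By (13) and Young's inequality, the last two terms of (14) are at most

$$K_\eta\big(\theta+\sqrt{\theta S}\big)^{1-\eta}\le\tfrac\gamma4S+K_\eta\theta^{(1-\eta)/(1+\eta)}.$$

Renaming $\eta$ proves the first claim. The second follows from $|\mathbb E[\Gamma Z;|Z|\le1]|\le K\sqrt\theta$ and $\theta\le3$. ∎

### A.3 Proof of Lemma 3

Let $|w|\le L$ and $y>-R-1$. The function $\Psi$ is concave on $[g(-L-1)-R-1,\infty)$, so $\xi(w)-\Psi'(g(w)+y)$ has the sign of $y$.

If $g(w)+y\in(g(w-1),g(w+1))$, the modulus of this difference is at least $2|y|\min_{[w-1,w+1]}q$. Otherwise it is at least $\min_\pm|\xi(w)-\xi(w\pm1)|$. In both cases it is at least $K^{-1}e^{-K|w|}(|y|\wedge1)$, by Assumption 2. Integrating from $0$ to $z$ proves (7).

Put $\Theta=\xi_1Z-\Psi(X_1)+\Psi(X_1^*)$. Since $\mathbb E[\xi_1Z]=\varepsilon$, we have $\mathbb E\Theta=\pi$. As $\Psi$ is nondecreasing and $C\ge\bar C\ge0$,

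$$\Theta\ge\xi_1\bar C+D(W_1,Z-\bar C)\ge D(W_1,Z)\ge-\big(\xi_1+\xi(-L-1)\big)|Z|.$$

Use the first bound on $\mathcal G$ and the last on its complement. By Hölder's inequality, the event $\{|W_1|>L\}$ contributes an error of at most $Ke^{\nu L}r^4\le Kr^2$. The event $\{|W_1|\le L,\ Z<-R\}$ contributes at most

$$Ke^{\nu L}\,\mathbb EZ^4/R^3\le K_\eta r^{-\eta}SR^{-3}.$$

This proves (8).

On $\mathcal G$ we have $Z-\bar C\ge-R-1$. So (7) gives

$$(Z^2\wedge1)+\bar C\le2\big((Z-\bar C)^2\wedge1\big)+3\bar C\le Ke^{KL}\big(\xi_1\bar C+D(W_1,Z-\bar C)\big).$$

Off $\mathcal G$, the left side is at most $2$, and $\mathbb P(\mathcal G^c)\le2r^8+KSR^{-4}$. Taking expectations and using (8) proves (9). ∎
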